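# Trading Batch Size for Fan-Out Size: Sharp Laws for Learning a Full-Graph GNN from Sampled Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are commonly trained on sampled neighborhoods and deployed on complete ones. This paper determines how far a larger batch can compensate for a smaller fan-out, under the best possible training algorithm. Suppose that a full-graph GNN fits the labels with margin $\gamma$, and that training reads $T$ batches of $b$ nodes with fan-out $\beta$. In the worst case, and up to constants, small test error is attainable exactly when
$$\beta\cdot\min\{\beta,\ln(bT)\}^{a}\gtrsim\gamma^{-2},$$
where $a$ depends on the architecture. 1) If aggregation is the last operation, then $a=3$. Large batches reduce the required fan-out from $\gamma^{-2}$ to $\gamma^{-1/2}$, a gain that the cross-entropy and squared losses miss. 2) If a nonlinear layer of bounded width follows aggregation, then $a=1$. 3) For non-expansive networks of unrestricted width, $a=0$. No batch size changes the order of the required fan-out, and $O(\gamma^{-2})$ suffices at every depth. In the first two cases we also determine the exponent of the optimal test error, up to constant factors, for all batch and fan-out sizes.

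## 1 Introduction

Full-graph training aggregates over every neighbor of every training node. Mini-batch training selects $b$ nodes per iteration and $\beta$ neighbors per node (Hamilton et al., 2017). Both hyperparameters consume memory, so a system designer needs to know whether one can replace the other.

**Existing Gaps.** Liu et al. (2026) compare the two paradigms through $b$ and $\beta$, and observe that generalization depends more strongly on $\beta$. They bound the generalization gap by a Wasserstein distance that is monotone in $b$ and roughly monotone in $\beta$, but give neither a rate nor a lower bound. Sato et al. (2022) show that estimating one node's output to accuracy $\gamma$ takes on the order of $\gamma^{-2}$ neighbors. Training, however, can pool evidence from many nodes without estimating any one of them. This leaves the question: *for which pairs $(b,\beta)$ can any training algorithm learn a classifier that is accurate on the full graph?*

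**Challenges.** When $\beta\ll\gamma^{-2}$, the sampled score of a correctly classified node can have the wrong sign almost half of the time. The sampling noise is unknown and varies from node to node. A lower bound must also cover every loss and optimizer, while keeping the hard tasks perfectly separable.

**Contribution.** With $N=bT$, we prove that the smallest fan-out that guarantees a small constant test error has the following order.

| Architecture | Required fan-out | As $N\to\infty$ |
|---|---|---|
| A: any message network, aggregation last | $\max\{\gamma^{-2}/\ln^3N,\ \gamma^{-1/2}\}$ | $\gamma^{-1/2}$ |
| B: bounded-width layer after aggregation | $\max\{\gamma^{-2}/\ln N,\ \gamma^{-1}\}$ | $\gamma^{-1}$ |
| C: non-expansive, any width and depth | $\gamma^{-2}$ | $\gamma^{-2}$ |

▷ We give matching upper and lower bounds on the error exponent for types A and B (Theorems 2 and 3). Type B contains the one-layer ReLU model of Liu et al. at any fixed width.

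▷ For linear GNNs, we attain the optimal exponent with an explicit mini-batch algorithm that takes $O(\gamma^{-2})$ iterations in any feature dimension (Theorem 1).

▷ We bound the error of neighbor sampling independently of depth, width and degree. We also show that unlimited batches cannot improve the resulting fan-out requirement (Theorem 4).

## 2 Preliminaries

**Graph.** A node $v$ has a label $y\in\{\pm1\}$ and a neighborhood $\mu_v$. The neighborhood is the node's row of a row-stochastic adjacency matrix $P$, viewed as a finitely supported distribution over neighbor features $x$. A *task* is a distribution over labeled nodes.

Each of $T$ iterations draws $b$ fresh independent nodes. For each node, training observes $y$ and $\beta$ independent draws from $\mu_v$. For an $L$-layer model, a node comes with its $L$-hop graph, and $\beta$ fresh draws are made for each (layer, node) pair in its computation graph. Test error is measured on a new node with its *complete* neighborhood.

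We write $N=bT\ge3$. For one-hop models, the setting also covers $N$ training nodes whose neighbors are sampled once and reused for any number of epochs.

**GNN model.** A model assigns a full-graph score $f(v)$, and it errs when $yf(v)\le0$. We consider three types.

- **Type A.** $f(v)=\mathbb E_{\mu_v}\psi(x)$, for an arbitrary message function $\psi$ with values in $[-1,1]$. A *linear GNN* has $\psi(x)=\langle w,x\rangle$ with $\|w\|,\|x\|\le1$. Another example is a two-layer mean-aggregation GCN whose first aggregation is precomputed, as in Chen et al. (2018).
- **Type B.** $f(v)=g(\mathbb E_{\mu_v}\psi(x))$, where $\psi$ has values in $[-1,1]^h$ and $g:\mathbb R^h\to\mathbb R$ is 1-Lipschitz for $\|\cdot\|_\infty$. The *one-layer ReLU GNN* has $\psi(x)=Wx$ and $g(\zeta)=\frac1h\sum_j\pm\max(\zeta_j,0)$, with half of the signs positive.
- **Type C.** $f(v)=H_L(v)\in\mathbb R$, where $H_0(u)=\psi(x_u)$ lies in a Euclidean unit ball and $H_l(v)=\phi_l\big(\sum_uP_{vu}H_{l-1}(u)\big)$. Each $\phi_l$ is 1-Lipschitz between Euclidean spaces of arbitrary dimensions. This includes mean-aggregation ReLU networks whose weights have spectral norm at most 1.

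A model *fits a task with margin $\gamma$* if $yf(v)\ge\gamma$ almost surely. Throughout, $0<\gamma\le1/250$. The letters $c,C$ denote positive absolute constants, and $c_h,C_h$ depend only on $h$. Put
$$K=\min\{\beta,\ln N\},\qquad \Psi_a(N,\beta)=\min\big\{K,\ (\gamma^2\beta K^a)^{1/(a+1)}\big\}.$$
Explicitly,
$$\Psi_3=\min\{\ln N,\ (\gamma^2\beta\ln^3N)^{1/4},\ \beta\sqrt\gamma\},\qquad \Psi_1=\min\{\ln N,\ (\gamma^2\beta\ln N)^{1/2},\ \beta\gamma\}.$$

## 3 Optimization with a Small Fan-Out

### 3.1 Optimization Setup

**Replacing the loss.** Standard training applies a loss to the sampled score. We use a statistic whose *expectation* detects errors of the full-graph score.

**Definition 1.** A statistic $Q$ of the label and the sampled neighbors is a *$(\kappa,\varepsilon,M)$-certificate* for $f$ if, at every labeled node,
$$\mathbb EQ\ge0,\qquad \mathbb EQ\ge\kappa\ \text{ if } yf(v)\le0,\qquad \mathbb EQ\le\varepsilon\ \text{ if } yf(v)\ge\gamma,\qquad \mathbb EQ^2\le M.$$
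The expectations are over neighbor sampling. The statistic itself may be negative.

**Optimization algorithm.** For a linear GNN, take the statistic $Q$ and the tolerance $\varepsilon$ of Lemma A.3, with $(\gamma/2,b)$ in place of $(\gamma,N)$. Start at $w=0$. For each node in a batch, evaluate $Q$ on $y\langle w,x_1\rangle,\dots,y\langle w,x_{\beta-1}\rangle$. Let $\hat q$ and $\hat G$ be the batch averages of $Q$ and $Qyx_\beta$.

If $\hat q\le4\varepsilon$, stop. Otherwise update
$$w\leftarrow\Pi\Big(w+\frac{\gamma}{32}\cdot\frac{\hat G}{\hat q}\Big),$$
where $\Pi$ projects onto the unit ball. Return $w$ upon stopping or after $\lfloor256\gamma^{-2}\rfloor+1$ iterations. If $\Psi_3$ is too small for Lemma A.3 to apply, return $0$.

### 3.2 Convergence Results

The proofs are in Appendix A.

**Theorem 1** (Convergence with a certificate). *Suppose that a linear GNN on $\mathbb R^r$ fits the task with margin $\gamma$, and that $b\ge\gamma^{-5}$. After $O(\gamma^{-2})$ iterations, the algorithm has expected full-graph test error at most $Ce^{-c\Psi_3(b,\beta)}$. Each iteration takes $O(b\beta(r+\ln b))$ arithmetic operations.*

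**Proposition 1** (Cross-entropy and squared loss). *For every $\beta$, some task in $\mathbb R^2$ is fitted by a linear GNN with margin $\gamma$ and has the following property. The minimizer over $w\in\mathbb R^2$ of the expected sampled cross-entropy has full-graph test error at least $\frac13e^{-10\gamma^2\beta}$. So does the minimizer of the expected sampled squared loss.*

*Remark 3.1.* The iteration count in Theorem 1 is the classical perceptron bound for complete neighborhoods (Novikoff, 1962). The batch size bears the whole cost of reducing the fan-out.

**Obs.1: Whether a large batch can replace fan-out depends on the objective.** As $b\to\infty$, the two standard losses still need $\beta\gtrsim\gamma^{-2}$. The certificate needs only $\beta\gtrsim\gamma^{-1/2}$.

## 4 Generalization to the Full Graph

### 4.1 Problem Setup

**Basic setup.** For a family $\mathcal F$ of models, define
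$$\mathcal R(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{\text{tasks}}\ \mathbb E[\text{test error}].$$
The supremum is over tasks that some member of $\mathcal F$ fits with margin $\gamma$. An algorithm may use unlimited computation and may output any randomized classifier of complete neighborhoods.

We call $\mathcal F$ *admissible* if $\ln|\mathcal F|\le\sqrt N$. A continuous family can be replaced by a subfamily that approximates its scores uniformly to within $\gamma/2$. This halves the margin.

### 4.2 Generalization Results

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

**Theorem 2** (Aggregation last). *Every admissible family of type A satisfies $\mathcal R(\mathcal F)\le Ce^{-c\Psi_3(N,\beta)}$. Some family of two linear GNNs on $\mathbb R^2$ satisfies $\mathcal R(\mathcal F)\ge ce^{-C\Psi_3(N,\beta)}$.*

**Theorem 3** (Bounded width). *Every admissible family of type B and width $h$ satisfies $\mathcal R(\mathcal F)\le C_he^{-c_h\Psi_1(N,\beta)}$. Some family of two one-layer ReLU GNNs with $h=6$ satisfies $\mathcal R(\mathcal F)\ge ce^{-C\Psi_1(N,\beta)}$.*

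**Theorem 4** (Any width and depth). *Let $\beta\ge2$. For a type C model, let $\hat f(v)$ be the output of the usual forward pass, in which sample means replace neighborhood means. On every graph, at every node and for every depth,*
$$\mathbb E\big(\hat f(v)-f(v)\big)^2\le\frac1{\beta-1}.\tag{1}$$
*Every admissible family of type C satisfies*
$$\mathcal R(\mathcal F)\le\frac{8}{\gamma^2(\beta-1)}+12N^{-1/8}.$$
*Conversely, if $1\le\beta\le1/(32\gamma^2)$, some family of two type C models with $L=1$ satisfies $\mathcal R(\mathcal F)\ge1/2$ for every $N$.*

*Remark 4.1.* Theorem 2 has three regimes.

- If $\ln N\le\gamma^2\beta$, the error exponent is of order $\ln N$, as it is with complete neighborhoods.
- If $\gamma^2\beta\le\ln N\le\beta$, it is of order $(\gamma^2\beta)^{1/4}(\ln N)^{3/4}$.
- If $\ln N\ge\beta$, it saturates at order $\beta\sqrt\gamma$. A positive error remains however many nodes are read.

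**Answering the research question:** Fix a sufficiently small target error, and let $N$ exceed a suitable constant. Solving Theorems 2–4 for $\beta$ gives the table in Section 1.

**Obs.2: The architecture sets the exchange rate.** Before saturation, doubling $\ln N$ divides the fan-out scale in the table by eight for type A and by two for type B. It leaves the scale unchanged for type C.

**Implication for tuning.** In the worst case, polynomially many nodes save at most a polylogarithmic factor in fan-out. This gives a quantitative and algorithm-independent form of the observation of Liu et al. For non-expansive networks, adding layers does not call for a larger fan-out per layer.

## 5 Related Work

Sato et al. (2022) bound the sampling error of embeddings and gradients at fixed depth, and Wang et al. (2026) bound the objective bias caused by node subsampling. Neither result is a lower bound for learning. Historical embeddings (Chen et al., 2018) avoid the bias by pooling information across visits to a node. Multilevel estimators (Syed and Wang, 2023; Şen et al., 2026) reduce it by occasionally drawing many inner samples. We study what is possible under a cap on the neighbors seen per node.

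Outside graph learning, Cesa-Bianchi et al. (2011) learn from a random number of noisy copies of each example. Bullins et al. (2016) prove that observing few attributes limits the attainable precision. The closest quantitative results are those of Tian et al. (2017) and Vinayak et al. (2019). They estimate a population of $N$ coin biases from $\beta$ tosses each, at Wasserstein rate $\max\{1/\beta,1/\sqrt{\beta\ln N}\}$. The constant-error threshold for type B has this form. Theorem 2 shows that separability permits a strictly better law for type A, and Theorems 2 and 3 also give the exponential decay beyond the threshold.

Several of our tools come from earlier work. Pilot samples, unbiased polynomial estimators and moment matching are standard in functional estimation (Cai and Low, 2011; Jiao et al., 2015). Hiding an atom at zero by Chebyshev approximation follows Wu and Yang (2019). Klivans and Servedio (2008) use Chebyshev polynomials of degree about $\gamma^{-1/2}$ for halfspaces with a margin, and Kanade and Thaler (2014) use one-sided approximation in learning. Our polynomials are Jackson-type kernels. The lower bound in Theorem 4 uses the secret-sharing scheme of Shamir (1979).

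## 6 Conclusion

For separable node classification, we determined up to constants which batch and fan-out sizes allow a full-graph classifier to be learned. With unlimited batches, the required fan-out is $\gamma^{-1/2}$, $\gamma^{-1}$ or $\gamma^{-2}$, according to what follows aggregation. These are worst-case results with unoptimized constants, and the largest savings need exponentially many nodes. Appendix E discusses other sampling rules and the limits of the setting.

## A Proof of the Convergence Results

All lemmas are proved in Appendix D. For a random variable, $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The Chebyshev polynomial of degree $m$ is $\mathsf T_m$.

**Lemma A.1** (Kernel). *For odd $m\ge3$, let $S_m(u)=\prod_{j=1}^{(m-1)/2}\big(1-u^2/\sin^2(j\pi/m)\big)$. For real $u$:*

1. *$|S_m(u)|\le\min\{1,1/|mu|\}$ if $|u|\le1$, and $|S_m(u)|\le|2u|^m/|mu|$ if $|u|\ge1$.*
2. *$S_m(u)\ge1-m^2u^2/2$ if $|u|\le1/m$.*
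3. *$S_m(\mathrm iu)\ge1+m^2u^2/\pi^2$.*

*The absolute values of the coefficients of $S_m$ sum to at most $3^m$.*

**Lemma A.2** (Localized estimator). *Let $1\le k\le n$ and $R=8\sqrt{k/n}$. Let $z_1,\dots,z_{2n}$ be i.i.d. in an interval of length 2, with mean $Ru$. Let $\bar z$ be the average of the first $n$ variables. Let $U_j$ be the average of the products over all $j$-element subsets of the last $n$. For $p(u)=\sum_{j\le k}c_ju^j$ with $\sum|c_j|\le3^k$, put*
$$\hat p=\mathbf 1\{|\bar z|\le R/2\}\sum_jc_jR^{-j}U_j,\qquad\theta=\Pr(|\bar z|\le R/2).$$
*Then $\mathbb E\hat p=\theta p(u)$ and $\|\hat p\|_2\le12^{k/2}\min\{1,u^{-2}\}$. Moreover, $\theta\ge1/2$ if $|u|\le1/4$, and $\theta\le e^{-8ku^2}$ if $|u|\ge1$.*

**Lemma A.3** (One-sided certificate). *Suppose that $\Psi_3(N,\beta)$ exceeds a sufficiently large absolute constant. There are a number $\varepsilon\in[N^{-1/100},Ce^{-c\Psi_3}]$ and an explicit function $Q$ of $\beta-1$ variables with the following properties. For i.i.d. inputs in $[-1,1]$ with mean $t$,*
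$$\mathbb EQ\ge0,\qquad\mathbb EQ\ge\tfrac12\ \text{ if }t\le0,\qquad\mathbb EQ\le\varepsilon\min\Big\{1,\frac{\gamma}{t-\gamma}\Big\}\ \text{ if }t\ge\gamma,\qquad\mathbb EQ^2\le4N^{1/16}.$$
*Evaluating $Q$ takes $O(\beta\ln N)$ arithmetic operations.*

### A.1 Proof of Theorem 1

We may assume that Lemma A.3 applies, since otherwise the bound is trivial. Halving $\gamma$ changes $\Psi_3$ by at most a factor $\sqrt2$. Let $w^*$ fit the task with margin $\gamma$.

*Step 1: The expected update.* Fix the current $w$. For a node, write $\bar x=\mathbb E_{\mu_v}x$, $t=y\langle w,\bar x\rangle$ and $q_v=\mathbb E[Q\mid v,y]$. Lemma A.3, applied with $\gamma/2$, gives $(t-\gamma/2)q_v\le\varepsilon\gamma/2$ for every $t$.

Let $q=\mathbb Eq_v$ and $G=\mathbb E[q_vy\bar x]$. Given the node, $x_\beta$ is independent of $Q$, so $q$ and $G$ are the means of $\hat q$ and $\hat G$. Since $q_v\ge0$,
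$$\|G\|\le q,\qquad\langle G,w^*-w\rangle\ge\mathbb E[(\gamma-t)q_v]\ge\tfrac\gamma2(q-\varepsilon).$$
The test error of $w$ is at most $2q$.

*Step 2: Batch accuracy.* Call an iteration good if $|\hat q-q|\le\varepsilon$ and $\|\hat G-G\|\le\gamma\varepsilon/4$. Given the past, Chebyshev's inequality bounds the probability of a bad iteration by $68b^{1/16}/(b\gamma^2\varepsilon^2)$. We have $\gamma^{-4}\le b^{4/5}$ and $\varepsilon^{-2}\le b^{1/50}$. Hence all iterations are good except with probability $Cb^{-1/10}$.

*Step 3: Counting iterations.* In a good iteration with $\hat q>4\varepsilon$,
$$\langle\hat G,w^*-w\rangle\ge\tfrac\gamma2(\hat q-3\varepsilon)\ge\tfrac\gamma8\hat q,\qquad\|\hat G\|\le2\hat q.$$
The update therefore decreases $\|w-w^*\|^2$ by at least $\gamma^2/128-\gamma^2/256=\gamma^2/256$. This quantity starts at most 1. If all iterations are good, the stopping test is met within the iteration limit, and then $q\le5\varepsilon$.

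The expected error is thus at most $10\varepsilon+Cb^{-1/10}\le Ce^{-c\Psi_3(b,\beta)}$, because $\Psi_3\le\ln b$. The operation count follows from Lemma A.3. ∎

### A.2 Proof of Proposition 1

Let $\Pr(y=-1)=\alpha=\frac13e^{-10\gamma^2\beta}$. Neighbors have features $(z,1)/2$, where $z\in\{\pm1\}$ has mean $2\gamma y$. The vector $w=(1,0)$ has margin $\gamma$. Sampled scores are the affine functions of the sample mean $\bar z$. On a negative node, full-graph inference evaluates that function at $-2\gamma$.

*Cross-entropy.* The true log-odds given the sample are $\ln\frac{1-\alpha}\alpha+\beta\lambda\bar z$, where $\lambda=\ln\frac{1+2\gamma}{1-2\gamma}\le5\gamma$. This function is affine, so it is the unique minimizer. Its value at $-2\gamma$ is at least $\ln2$.

*Squared loss.* Put $\bar y=\mathbb Ey\ge1/3$ and $V=\operatorname{Var}y\le4\alpha$. The regression line takes the value $\bar y-(1+\bar y)\rho$ at $-2\gamma$, where
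$$\rho=\frac{4\gamma^2V}{4\gamma^2V+(1-4\gamma^2)/\beta}\le\frac{16\alpha\gamma^2\beta}{1-4\gamma^2}\le\frac15.$$
Here we used $\alpha\gamma^2\beta\le1/(30e)$. The value is again positive.

Both minimizers therefore misclassify every negative node. ∎

## B Proof of the Generalization Upper Bounds

**Lemma B.1** (Selection). *Suppose that each $f$ in an admissible family has a $(\kappa,\varepsilon,M)$-certificate $Q_f$. Clip each $Q_f$ to $[-N^{1/8},N^{1/8}]$, and select the model with the smallest training average. On every task that some member fits with margin $\gamma$, the expected test error is at most $\kappa^{-1}\big(\varepsilon+(2M+4)N^{-1/8}\big)$.*

### B.1 Upper Bound in Theorem 2

The claim is trivial for bounded $\Psi_3$. Otherwise, apply Lemma A.3 to the variables $y\psi(x_i)$. Lemma B.1 gives error at most $2\varepsilon+24N^{-1/16}\le Ce^{-c\Psi_3}$. ∎

### B.2 Upper Bound in Theorem 3

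*Step 1: Parameters.* We may assume that $\Psi_1$ is large in terms of $h$. Set
$$n=\Big\lfloor\frac\beta{2h}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{n,\frac{\ln N}{80h}\Big\}\Big\rfloor,\qquad R=8\sqrt{k/n}.$$
Let $m$ be the least odd integer at least $\max\{3,4R/\gamma\}$, and let $\ell=\lfloor k/(2m)\rfloor$. Since $\Psi_1\le K$, we have $n\ge c_h\beta$ and $k\ge c_hK$. Thus $k/m\ge c\min\{k,\gamma\sqrt{nk}\}\ge c_h\Psi_1$, and $\ell\ge\max\{1,c_h\Psi_1\}$.

Put $p=S_m^{2\ell}$ and $\Delta=R/(m\ell)\le\gamma/4$. Because $2m\ell\le k$, the polynomial $p$ meets the conditions of Lemma A.2.

*Step 2: One coordinate.* Assign disjoint groups of $2n$ sampled neighbors to the $h$ coordinates. Let $\zeta=\mathbb E_{\mu_v}\psi(x)$. For $a\in\Delta\mathbb Z$, let $\hat p_{i,a}$ be the estimator of Lemma A.2, applied to $\psi_i(x)-a$ on group $i$. With $u=(\zeta_i-a)/R$, Lemmas A.1 and A.2 give
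$$0\le\mathbb E\hat p_{i,a}\le\min\{1,|mu|^{-2\ell}\}.$$
For $|u|\ge1$, this uses $e^{-8ku^2}|2u|^k\le1$. If $|\zeta_i-a|\le\Delta/2$, then $|mu|\le1/(2\ell)$, and so
$$\mathbb E\hat p_{i,a}\ge\tfrac12\big(1-\tfrac1{8\ell^2}\big)^{2\ell}\ge\tfrac38.$$

The sum of $\min\{1,s^{-2}\}$ over an arithmetic progression of spacing $d$ is at most $1+4/d$. The values $mu$ have spacing $1/\ell$, and $|\zeta_i-a|\ge\gamma/2$ implies $|mu|\ge2$. Therefore
$$\sum_a\mathbb E\hat p_{i,a}\le5\ell,\qquad\sum_{|\zeta_i-a|\ge\gamma/2}\mathbb E\hat p_{i,a}\le5\ell\,4^{1-\ell},\qquad\sum_a\|\hat p_{i,a}\|_2\le12^{k/2}(1+2k)\le108^{k/2}.\tag{2}$$

*Step 3: The certificate.* Define
$$Q=\sum_{a\in\Delta\mathbb Z^h:\ yg(a)\le\gamma/2}\ \prod_{i=1}^h\hat p_{i,a_i}.$$
Only finitely many terms are nonzero. The factors in each term are independent, so each term has nonnegative mean.

- If $yg(\zeta)\le0$, a grid point nearest to $\zeta$ occurs in the sum. Hence $\mathbb EQ\ge(3/8)^h$.
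- If $yg(\zeta)\ge\gamma$, each $a$ in the sum differs from $\zeta$ by at least $\gamma/2$ in some coordinate. By (2), $\mathbb EQ\le h(5\ell)^h4^{1-\ell}\le C_h2^{-\ell}$.
- By Minkowski's inequality and (2), $\mathbb EQ^2\le108^{kh}\le N^{1/16}$.

Lemma B.1 gives error at most $C_h(2^{-\ell}+N^{-1/16})\le C_he^{-c_h\Psi_1}$. ∎

### B.3 Upper Bounds in Theorem 4

Let $\hat H_l$ be the sampled embeddings and $E_l=\hat H_l-H_l$. Define $o_0=0$ and $o_l=\phi_l(o_{l-1})$. We prove by induction that every node satisfies
$$\mathbb E\|E_l(v)\|^2\le\frac{1-\|H_l(v)-o_l\|^2}{\beta-1}.\tag{3}$$
For $l=0$, the left side is zero and the right side is nonnegative.

For the inductive step, condition on the samples in layers below $l$. Let $\mathbb E_u$ and $\operatorname{Var}_u$ denote the mean and total variance over $u\sim P_{v\cdot}$. Abbreviate $H=H_{l-1}(u)$ and $E=E_{l-1}(u)$. Since the new draws are independent and $\phi_l$ is 1-Lipschitz, the conditional mean of $\|E_l(v)\|^2$ is at most
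$$\|\mathbb E_uE\|^2+\frac{\operatorname{Var}_u(H+E)}\beta\le\mathbb E_u\|E\|^2+\frac{\operatorname{Var}_uH}{\beta-1}.$$
The inequality follows from $\operatorname{Var}_u(H+E)\le\frac\beta{\beta-1}\operatorname{Var}_uH+\beta\operatorname{Var}_uE$. Taking expectations and using the induction hypothesis,
$$\mathbb E\|E_l(v)\|^2\le\frac{1-\mathbb E_u\|H-o_{l-1}\|^2+\operatorname{Var}_uH}{\beta-1}=\frac{1-\|\mathbb E_uH-o_{l-1}\|^2}{\beta-1}.$$
Finally, $\|H_l(v)-o_l\|\le\|\mathbb E_uH-o_{l-1}\|$. This proves (3), and hence (1).

Put $\varepsilon=4/(\gamma^2(\beta-1))$. The risk bound is trivial if $\varepsilon>1/2$. Otherwise, (1) and Markov's inequality show that $\mathbf 1\{y\hat f(v)\le\gamma/2\}$ is a $(\frac12,\varepsilon,1)$-certificate. Lemma B.1 completes the proof. ∎

## C Proof of the Generalization Lower Bounds

**Lemma C.1** (Hidden atom). *For $k\ge1$ and $0<\delta\le1/2$, there are finitely supported distributions $\nu_0$ on $\{0\}\cup[\delta,1]$ and $\nu_1$ on $[\delta,1]$ with the same moments up to order $k$, such that $\nu_0(\{0\})\ge e^{-3k\sqrt\delta}$.*

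**Lemma C.2** (Indistinguishability). *Let $k=\min\{\beta,\lceil\ln N\rceil+2\}$ and $R=\sqrt{k/(e^3\beta)}$. Take two distributions on $[-R,R]$ with the same moments up to order $k$. Draw $t$ from one of them, and then draw $\beta$ independent signs with mean $t$. The two resulting laws of the signs are within total variation distance $e^{-2}/N$.*

We use the following two-point argument. Suppose that a fixed neighborhood has probability at least $\alpha$ under each of two tasks $\mathcal D_+$ and $\mathcal D_-$, with label $+1$ in the first and $-1$ in the second. Suppose also that the laws of the training data are within total variation distance $1/2$. For any algorithm, the two probabilities of mislabeling this neighborhood sum to at least $1/2$. One of the two expected test errors is therefore at least $\alpha/4$.

### C.1 Lower Bounds in Theorems 2 and 3

Take $k$ and $R$ from Lemma C.2, and note that $K\le k\le4K$.

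*Step 1: The models.* For type A, put $D=8\gamma$. A neighborhood with parameter $t$ has features $(z,1)/2$, where $z$ is a sign with mean $t$. The vectors $w_\pm=(1,\pm D/2)/2$ give the scores
$$f_\pm=(t\pm D/2)/4.$$

For type B, put $D=24\gamma$. Features are $(z_1,z_2,1)/2$, with independent signs of means $(t_1,t_2)$. Give the positive ReLU units the weights $e_1,-e_1,se_3$, and give the negative units the weights $e_2,-e_2,s'e_3$. The choices $(s,s')=(D/2,0)$ and $(0,D/2)$ give
$$f_\pm=(|t_1|-|t_2|\pm D/2)/12.$$

*Step 2: The case $D\le R/2$.* Let labels be uniform. For type A, apply Lemma C.1 with $\delta=D/R$, and let $\tau_i=R\xi_i$ with $\xi_i\sim\nu_i$. For type B, use $\delta=(D/R)^2$, and let $\tau_i=\pm R\sqrt{\xi_i}$ with an independent uniform sign.

In both cases, $\tau_0$ and $\tau_1$ have the same moments up to order $k$. Their nonzero values have modulus in $[D,R]$, and only $\tau_0$ can vanish. Draw the neighborhood parameters as follows.

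| Task | A, $y=+1$ | A, $y=-1$ | B, $y=+1$ | B, $y=-1$ |
|---|---|---|---|---|
| $\mathcal D_+$ | $\tau_0$ | $-\tau_1$ | $(\tau_0,0)$ | $(0,\tau_1)$ |
| $\mathcal D_-$ | $\tau_1$ | $-\tau_0$ | $(\tau_1,0)$ | $(0,\tau_0)$ |

Then $f_\pm$ fits $\mathcal D_\pm$ with margin $\gamma$. By Lemma C.2, the laws of the $N$ training observations are within distance $e^{-2}<1/2$.

The neighborhood with parameter zero has opposite labels in the two tasks. Its probability is at least $\frac12e^{-3k\sqrt\delta}$. We have $k\sqrt\delta\le k$, and also
$$k\sqrt\delta\le C(\gamma^2\beta k^3)^{1/4}\ \text{ for type A},\qquad k\sqrt\delta\le C(\gamma^2\beta k)^{1/2}\ \text{ for type B}.$$
Thus $k\sqrt\delta\le C\Psi_3$ and $k\sqrt\delta\le C\Psi_1$, respectively. The two-point argument gives both bounds.

*Step 3: The case $D>R/2$.* Here $\gamma^2\beta\ge ck$. Also $k<\beta$, since $k=\beta$ would give $R/2=e^{-3/2}/2>24/250\ge D$. Hence $K=\ln N$, and both $\Psi_3$ and $\Psi_1$ are at least $c\ln N$.

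Let $\mathcal D_\pm$ give parameter zero and label $\pm1$ with probability $1/(2N)$. Otherwise let both tasks give label $+1$ and parameter $1$ (type A) or $(1,0)$ (type B). The margins hold, and the training laws are within distance $1/2$. The risk is at least $1/(8N)$, which suffices. ∎

### C.2 Lower Bound in Theorem 4

Fix a finite field $\mathbb F$ and a set $I\subseteq\mathbb F$ of size $2\beta$. A node corresponds to a polynomial $F$ of degree at most $\beta$. The coefficient $\sigma(F)$ of $X^\beta$ is uniform in $\{0,1\}$, and the other coefficients are independent and uniform in $\mathbb F$.

The node has $2\beta$ neighbors. Their features are the standard basis vectors $e_{(i,F(i))}\in\mathbb R^{I\times\mathbb F}$ for $i\in I$. Let $\bar x_F$ be their mean, and let $s=\|\bar x_F\|=(2\beta)^{-1/2}$.

Distinct polynomials agree at no more than $\beta$ points, so $\langle\bar x_F,\bar x_{F'}\rangle\le s^2/2$ for $F\ne F'$. Define
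$$\phi(x)=\max_{F:\,\sigma(F)=0}\langle\bar x_F/s,\,x\rangle-3s/4.$$
This function is 1-Lipschitz. It equals $s/4$ at $\bar x_F$ when $\sigma(F)=0$, and it is at most $-s/4$ there when $\sigma(F)=1$. The assumption on $\beta$ gives $s/4\ge\gamma$. The models $\phi$ and $-\phi$ thus define two tasks with margin $\gamma$, identical neighborhood distributions and opposite labels.

By interpolation, the values of $F$ at any $\beta$ or fewer distinct points are independent and uniform given $\sigma(F)$. In both tasks, the sampled neighbors therefore have the same law and are independent of the uniform label. The training laws coincide for every $N$. The two expected test errors of any algorithm sum to 1, so one of them is at least $1/2$. ∎

## D Proof of the Lemmas

### D.1 Proof of Lemma A.1

The roots of $\mathsf T_m$ are $\sin(j\pi/m)$ for $|j|\le(m-1)/2$, and $|\mathsf T_m'(0)|=m$. Hence $S_m(u)=\pm\mathsf T_m(u)/(mu)$.

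Item 1 follows from $|\mathsf T_m(\sin\varphi)|=|\sin m\varphi|\le\min\{1,m|\sin\varphi|\}$ and from $|\mathsf T_m(u)|\le|2u|^m$ for $|u|\ge1$. For item 2, use $\sin(j\pi/m)\ge2j/m$ and the inequality $\prod(1-a_j)\ge1-\sum a_j$ for $a_j\in[0,1]$. For item 3, keep only the first factor and use $\sin(\pi/m)\le\pi/m$.

The nonzero coefficients alternate in sign, so their absolute values sum to $S_m(\mathrm i)\le|\mathsf T_m(\mathrm i)|\le(1+\sqrt2)^m$. ∎

### D.2 Proof of Lemma A.2

The two groups are independent and $\mathbb EU_j=(Ru)^j$, which gives the mean. For $s\ge0$ and either sign, Hoeffding's inequality gives
$$\Pr\big(\pm(\bar z-Ru)\ge Rs\big)\le e^{-32ks^2}.\tag{4}$$
Taking $s=1/4$ and $s=|u|/2$ proves the two bounds on $\theta$.

Let $V_i$ be defined like $U_i$ from the centered variables $z-Ru$, whose variance is at most 1. Products over distinct subsets are orthogonal, so $\mathbb EV_i^2\le\binom ni^{-1}\le(k/n)^i$ for $i\le k$. Expanding the products gives
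$$U_j=\sum_{i\le j}\binom ji(Ru)^{j-i}V_i.$$
By Minkowski's inequality, $\|R^{-j}U_j\|_2\le(|u|+1/8)^j$. Therefore
$$\|\hat p\|_2\le\sqrt\theta\,(27/8)^k\max\{1,|u|\}^k.$$
To conclude, note that $27/8\le\sqrt{12}$ and that $e^{-4ku^2}|u|^k\le u^{-2}$ for $|u|\ge1$. ∎

### D.3 Proof of Lemma A.3

Set
$$n=\lfloor\beta/3\rfloor,\qquad k=\lfloor\min\{n,(\ln N)/40\}\rfloor,\qquad R=8\sqrt{k/n}.$$
Let $m$ be the least odd integer at least $\max\{3,\pi\sqrt{R/\gamma}\}$. Put $\ell=\lfloor k/(2m)\rfloor$ and $\varepsilon=2\cdot4^{-\ell}$.

Since $K\ge\Psi_3$ is large, $n\ge c\beta$ and $k\ge cK$. Thus
$$k/m\ge c\min\{k,(\gamma^2nk^3)^{1/4}\}\ge c\Psi_3,$$
and $\ell\ge\max\{1,c\Psi_3\}$. Together with $\ell\le(\ln N)/240$, this gives both bounds on $\varepsilon$.

Because $S_m$ is even, $p(u)=S_m(\sqrt u)^{2\ell}$ is a real polynomial that is nonnegative on $\mathbb R$. It meets the conditions of Lemma A.2. Subtract $\gamma$ from the first $2n\le\beta-1$ inputs, so that $u=(t-\gamma)/R$, and define
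$$Q=\mathbf 1\{\bar z<-R/2\}+4^{-\ell}\hat p.$$
Then
$$\mathbb EQ=\Pr(\bar z<-R/2)+4^{-\ell}\theta p(u)\ge0,\qquad\mathbb EQ^2\le4\cdot12^k\le4N^{1/16}.$$

*The case $t\le0$.* Here $u\le-\gamma/R$, so item 3 of Lemma A.1 gives $p(u)\ge4^\ell$. By (4), $\mathbb EQ\ge\Pr(\bar z\le R/2)\ge1/2$.

*The case $t\ge\gamma$.* Here $u\ge0$. Item 1 of Lemma A.1 gives $\theta p(u)\le\min\{1,1/(m^2u)\}$. For $u\ge1$, this uses $e^{-8ku^2}(2\sqrt u)^k\le1$. Since $4^\ell m^2\le e^{8k}$, inequality (4) also gives
$$\Pr(\bar z<-R/2)\le e^{-8k(2u+1)^2}\le e^{-8k}e^{-u}\le4^{-\ell}\min\{1,1/(m^2u)\}.$$
The claimed bound follows from $m^2u\ge(t-\gamma)/\gamma$.

Finally, the numbers $\binom njU_j$ for $j\le k$ are the first coefficients of $\prod_i(1+z_iX)$. They can be computed in $O(nk)$ operations. ∎

### D.4 Proof of Lemma B.1

Put $B=N^{1/8}$. Clipping changes each mean by at most $M/B$. By the maximal form of Hoeffding's inequality, the expected largest deviation of a clipped training average from its mean is at most
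$$B\sqrt{2\ln(2|\mathcal F|)/N}\le2N^{-1/8}.$$
A model with margin $\gamma$ has population certificate mean at most $\varepsilon$. In expectation, the selected model therefore has population certificate mean at most $\varepsilon+2M/B+4N^{-1/8}$. For every model, this mean is at least $\kappa$ times the test error. ∎

### D.5 Proof of Lemma C.1

Let $t_0<\dots<t_k$ be the extremal points of $\mathsf T_k$, rescaled to $[\delta,1]$. Let $\lambda_i$ be the value at 0 of the $i$-th Lagrange basis polynomial. Then $p(0)=\sum_i\lambda_ip(t_i)$ whenever $\deg p\le k$.

The $\lambda_i$ alternate in sign, as do the values $\pm1$ of the rescaled Chebyshev polynomial. Hence
$$\sum_i|\lambda_i|=\mathsf T_k\Big(\frac{1+\delta}{1-\delta}\Big)\le\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^k\le e^{3k\sqrt\delta}.$$
Form one measure with mass 1 at 0 and mass $|\lambda_i|$ at each $t_i$ with $\lambda_i<0$. Form another with mass $\lambda_i$ at each $t_i$ with $\lambda_i>0$. Their moments of orders $0,\dots,k$ agree. Dividing by their common total mass, which is at most $\sum|\lambda_i|$, gives $\nu_0$ and $\nu_1$. ∎

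### D.6 Proof of Lemma C.2

Relative to the uniform law on $\{\pm1\}^\beta$, the density of the signs given $t$ is
$$\prod_i(1+tz_i)=\sum_{J\subseteq[\beta]}t^{|J|}\prod_{i\in J}z_i.$$
If $k=\beta$, the two mixtures coincide. Otherwise, their $j$-th moments in $t$ differ by at most $2R^j$ for $j>k$. By Cauchy–Schwarz and Parseval's identity, the squared total variation distance is at most
$$\sum_{j>k}\binom\beta jR^{2j}\le\sum_{j>k}\Big(\frac{e\beta R^2}j\Big)^j\le\sum_{j>k}e^{-2j}\le e^{-2k}\le e^{-4}N^{-2}.\qquad∎$$

## E Extensions and Future Work

**Unweighted graphs and sampling without replacement.** Given the degree $d$, one can simulate $\beta$ independent draws from a randomly ordered sample of $\min\{\beta,d\}$ distinct neighbors. Draw $\beta$ uniform indices from $[d]$, and assign a new sampled neighbor to each new index. All upper bounds therefore hold without replacement.

For the lower bounds in Appendix C.1, use disjoint stars of one large, suitably divisible degree, and round nonzero parameters away from zero. The margins are preserved, and under either sampling rule the training laws converge to those analyzed above. Appendix C.2 already uses unweighted stars and applies to both rules.

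**Repeated visits.** The lower bounds concern the total number of neighbors seen per node. A method that revisits a node and stores new neighbors exceeds that cap and is not covered.

**Noisy labels.** If a fraction $\eta$ of nodes violates the margin, the proof of Lemma B.1 adds $\eta\sup_v\mathbb E[Q\mid v,y]$ to $\varepsilon$. This supremum is at most $(5\ell)^h$ for type B and 1 for type C. For type A, our bound on it is exponential in $k$, so the cubic gain is established only for nearly separable tasks. The sharp law for type A as a function of $\eta$ remains open.
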